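# What the Boltzmann Kernel Generates: The Sample Law of Local Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal local, translation-equivariant denoiser for discrete diffusion is a Boltzmann kernel over training patches. We determine the distribution that this kernel generates from a finite training set, in the limit of large windows. The result covers uniform and masked diffusion on mixing Gibbs fields, including the Ising model at every temperature above the critical one. With $n$ images and windows of side $w$ in dimension $d\ge2$, finite data cap the inverse temperature of the population denoiser at an explicit value set by $R=\log n/w^d$. When $R$ reaches the entropy rate, the samples follow the data law. This threshold is sharp, but falling below it does not cause copying. Uniform diffusion first produces samples that are more likely than real data, and as $R\to0$ it produces white noise. Throughout, every token comes from a different training image. Patch mosaics appear only at a second threshold, $\log n\approx w$, which we locate up to a factor $\log w$.

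## 1 Introduction

Locality and equivariance are a leading explanation of why diffusion models create new images. Kamb and Ganguli [2] computed the optimal denoiser under these constraints and described its outputs as mosaics of training patches; see also [3]. Bechara et al. [1] found the discrete counterpart, which weights patches exponentially in their Hamming distance to the input. These formulas describe one prediction. A sample results from many predictions, all made from the same training set and each feeding into later ones. This leaves open the question that motivates the theory:

> *What distribution does a local equivariant diffusion model generate from finite data, and when is it the distribution of the data?*

The closest work is by Hunt, Kamb and Ganguli [4], building on [5]. They show that the posterior over training examples, given one noisy window, collapses when the information in the window exceeds $\log n$, and they call this the memorization phase. They do not derive the law of the samples. Sampling guarantees such as [6, 7, 8] concern regimes where the estimated conditionals are accurate. For a single query, it is known in rate-distortion theory that the best match in a random codebook follows an exponentially tilted law [9, 10], and a related freezing occurs in kernel density estimation [11]. We use that idea and carry it through the whole generative process, with overlapping patches and adaptive queries. Our contributions are:

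- We derive the limiting law of the samples on both sides of the collapse, and prove that they do not copy the training set (Section 2).
- We prove that the entropy rate is the sharp threshold for generating the data law, describe the failure below it, and locate the onset of mosaics (Section 3).
- We show that the exact lookup of masked diffusion acts as a relaxed kernel with a computable temperature (Section 4).

## 2 An analytical expression for the generated distribution

**Data.** Let $\mathcal V$ be a vocabulary of size $K\ge2$, and let $d\ge2$. The data law $\mu$ is a stationary Gibbs measure on $\mathcal V^{\mathbb Z^d}$ for a real-valued, translation-invariant interaction of finite range. Its entropy rate is $h$. A *tilt* of $\mu$ is a probability measure with density proportional to a finite product $\prod_u f_u(x_u)$, with $f_u\ge0$. We assume a form of coupling independence [12].

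> **Mixing assumption.** There is a function $\psi(v)=Ce^{-c|v|}$, with $c>0$, such that for every tilt $\mu'$, any two conditional laws $\mu'(\cdot\mid x_0=a)$ and $\mu'(\cdot\mid x_0=a')$ have a coupling with $\mathbb P(x_v\ne x'_v)\le\psi(v)$ for all $v$.

All sufficiently weak interactions satisfy this, by disagreement percolation [13]. So does the ferromagnetic Ising model above its critical temperature. There, the influence of a pinned spin is largest when all external fields vanish [14, Theorem 1.1]. The monotone coupling therefore disagrees at $v$ with probability at most the zero-field two-point function, which decays exponentially [15].

The training set $\mathcal D$ consists of $n$ independent samples of $\mu$ restricted to a cube of side $L$. Let $W$ be the centred cube of odd side $w$, and put $m=w^d$. Each image contains $M=(L-w+1)^d$ overlapping patches.

**The sampler.** Write $*$ for a masked token. For a window $y$ and a patch $x$, let
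$$S_y(x)=\#\{u\in W:\ y_u\ne *,\ x_u\ne y_u\}.$$
A *query* at inverse temperature $\beta$ selects a training patch with probability proportional to $e^{-\beta S_y(x)}$ and returns its centre. This is the kernel of [1].

We use ancestral sampling with $N\ge2$ steps, numbered by increasing signal level $\alpha_s=s/N$. For uniform diffusion, let
$$q_\alpha(a'\mid a)=\alpha\mathbf 1_{\{a'=a\}}+\frac{1-\alpha}K,\qquad \beta_s=\log\Big(1+\frac{K\alpha_s}{1-\alpha_s}\Big).$$
The initial state $Y^0$ is uniform noise on $\mathbb Z^d$. At step $s=0,\dots,N-1$, each site independently queries its window of $Y^s$ at $\beta_s$ and receives a token $\hat a$. It then moves from its token $a$ to $a'$ with probability
$$Q_s(a'\mid a,\hat a)=\frac{q_{s/(s+1)}(a\mid a')\,q_{\alpha_{s+1}}(a'\mid\hat a)}{q_{\alpha_s}(a\mid\hat a)}.\tag{1}$$
The output is $Y^N$.

**The capped sampler.** Let $P_{b,y}$ be the tilt of $\mu$ with density $\ell_{b,y}\propto e^{-bS_y}$. At $b=\infty$ it is $\mu(\cdot\mid S_y=0)$. Put $J_y(b)=D_{\mathrm{KL}}(P_{b,y}\|\mu)$. For a configuration $y$ on $\mathbb Z^d$ and a stationary law $\nu$, define
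$$p_b(a\mid y)=\lim_{w\to\infty}P_{b,y}(x_0=a),\qquad I_\nu(b)=\lim_{w\to\infty}\frac{\mathbb E_{y\sim\nu}J_y(b)}m.$$
Appendix A shows that both limits exist. Thus $p_b$ is the population denoiser at inverse temperature $b$, and $I_\nu(b)$ is the information per token that it uses. The *cap* is
$$b_R(\nu)=\max\{b\in[0,\infty]:\ I_\nu(b)\le R\}.$$
The *capped sampler* $Z$ follows the same steps as $Y$, but uses no training set. With $\nu_s$ the law of $Z^s$, site $v$ draws
$$\hat a\sim p_{b_s}(\,\cdot\mid Z^s_{v+\cdot}),\qquad b_s=\min\{\beta_s,\ b_R(\nu_s)\}.\tag{2}$$

> **Theorem 1 (The generated distribution).** Fix $N$ and $A\ge2$. Let $w\to\infty$ with $w\le L\le w^A$ and
> $$\frac{\log n}{w\log w}\to\infty,\qquad \frac{\log n}{w^d}\to R\in[0,\infty).$$
> Let $\Lambda$ be a cube of side at most $w^A$. Probabilities include the randomness of $\mathcal D$.
>
> **(a) Law.** The two samplers can be coupled so that
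> $$\max_{v\in\Lambda}\mathbb P(Y^s_v\ne Z^s_v\text{ for some }s)\to0.$$
> Given $\mathcal D$, the probability that $Y^N$ shows any fixed finite pattern converges in probability to its value under $\nu_N$.
>
> **(b) No copying.** With probability tending to one, all queries made in $\Lambda$ select different training images. Moreover, let $\sim$ be any relation between images and outputs such that $\mu\{x:x\sim z\}\le\varepsilon$ for every $z\in\mathcal V^\Lambda$. Then, uniformly over such relations,
> $$\mathbb P(x\sim Y^N_\Lambda\text{ for some }x\in\mathcal D)\le w^Cn\varepsilon+o(1).$$
>
> **(c) Independence of the training set.** If $I_{\nu_s}(\beta_s)<R$ at every step, then
> $$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(Y^N_\Lambda\mid\mathcal D),\,\mathrm{Law}(Z^N_\Lambda)\big)\to0.$$

The proof is in Appendix B.

**Interpretation.** A training set contains patches typical of $P_{b,y}$ only while $J_y(b)\lesssim\log n$. If the schedule asks for a larger $b$, the kernel concentrates on a few best matches, as in the collapse of [4]. But shifting the window by one pixel replaces all of those matches. The sample sees only their statistics, which are those of the largest affordable $b$.

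Part (b) applies to any notion of resemblance. Up to a polynomial factor, it gives the bound that holds for a dataset the model never saw. For example, with high probability no cube of more than $C\log n$ output tokens occurs in a training image.

## 3 Generalization, noise and mosaics

Let $\bar d(\nu,\nu')$ be the least density of disagreements in a stationary coupling of $\nu$ and $\nu'$. Let $\mu_{\rm iid}$ be the product law with the token frequencies of $\mu$. The cross-entropy per token is
$$\mathcal E(\nu)=\lim_{w\to\infty}-\tfrac1m\,\mathbb E_{y\sim\nu}\log\mu(y_W)=I_\nu(\infty),$$
so $\mathcal E(\mu)=h$. The next result concerns the output law $\nu_N$ of Theorem 1. The window limit is taken first, and the time grid is refined afterwards.

> **Theorem 2 (The entropy rate is the threshold).** For uniform diffusion:
>
> **(a)** If $R\ge h$, then $\bar d(\nu_N,\mu)\to0$ as $N\to\infty$. If $R>h$, Theorem 1(c) applies for all large $N$.
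>
> **(b)** Suppose $\mu$ is not uniform noise. There is $R_0<h$ such that, for every $R\in(R_0,h)$,
> $$\lim_{N\to\infty}\mathcal E(\nu_N)=R.$$
> In particular, $\nu_N$ stays away from $\mu$, even in the weak topology.
>
> **(c)** For all $R$ and $N$, $\ \bar d(\nu_N,\mu_{\rm iid})\le C\sqrt R$, where $C$ depends only on $\mu$.

Slightly too little data therefore biases the samples toward likely configurations, until a typical window has probability about $1/n$. Far too little data removes all correlations. Bechara et al. suggested that the required dataset grows exponentially with the window area. Theorem 2 proves this for the kernel's samples on correlated data, and identifies the exponent.

Contiguous copying requires much larger windows.

> **Theorem 3 (Onset of mosaics).** Fix $N$ and $A$. Let $w\to\infty$ with $2w\le L\le w^A$ and $\log n/\log w\to\infty$. Let $v=v(w)\ne0$ satisfy $|v|\log n/w\to0$. At step $s=1$, with probability tending to one, sites $0$ and $v$ select the same training image, at positions differing by $v$.

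Step 1 is the first whose queries depend on the state. In any cube of side $o(w/\log n)$, almost all of its answers are thus copied from one place in one image. Hence the lower bound on $\log n$ in Theorem 1(b) is sharp up to the factor $\log w$. Theorems 2 and 3 are proved in Appendices C and D.

| Training set | Selected patches | Output |
|---|---|---|
| $\log n\ge hw^d$ | all from different images | the data law |
| $R_0w^d<\log n<hw^d$ | all from different images | cross-entropy $\log n/w^d$ |
| $w\log w\ll\log n\ll w^d$ | all from different images | white noise |
| $\log w\ll\log n\ll w$ | contiguous tiles at step 1 | not determined here |

## 4 Extension to Masked Diffusion Models

In masked diffusion, $Y^0$ is fully masked. Under $Q_s$, visible tokens stay fixed and a mask becomes $\hat a$ with probability $1/(N-s)$. We take $\beta_s=\hat\beta\in(0,\infty]$. Finite $\hat\beta$ gives the relaxed kernel of [1]. For $\hat\beta=\infty$, a query chooses uniformly among the nearest patches, which agrees with the exact lookup wherever that is defined.

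Let $t_v=(s+1)/N$ if site $v$ is unmasked at step $s$. In the true continuous-time reverse process, the unmasking times are independent uniform variables, independent of the sample.

> **Theorem 4 (Masked diffusion).** Theorems 1, 2(c) and 3 hold for every $\hat\beta\in(0,\infty]$. For $\hat\beta=\infty$, Theorem 2(a) holds as well. If in addition $\mu$ is not a product measure, then the law of $(Z^N,t)$ converges weakly to $\mu\otimes\mathrm{Unif}[0,1]^{\mathbb Z^d}$ as $N\to\infty$ if and only if $R\ge h$.

Once the visible context is too informative for the training set, the exact lookup thus acts as the population version of the relaxed kernel. Its inverse temperature solves $I_{\nu_s}(b)=\log n/w^d$. For a given state law this value decreases with $w$, as do the values fitted in [1]. Those were fitted to trained networks, about which we make no claim.

## 5 Conclusion

The Boltzmann kernel does generate new samples from the true distribution, provided the training set has at least about $e^{hw^d}$ images. With fewer images it loses accuracy long before it begins to copy. Our results assume mixing and keep the number of steps fixed as the window grows. We have not excluded that the output law alone equals $\mu$ by coincidence, at intermediate $R$ for uniform diffusion or at some $R<h$ for masked diffusion. The later steps of the mosaic regime also remain open.

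# Appendix

We treat both corruption processes together. Constants $c,C>0$ may change from line to line. They depend only on $\mu$, except that they may also depend on $\rho$ in Lemma 2, and on $N,A,\hat\beta$ in Appendices B and D. We write $f\asymp g$ for $cg\le f\le Cg$.

## A Tilted measures on one window

Let $\gamma(a\mid x)\ge\kappa>0$ be the conditional law of $x_0$ under $\mu$ given all other tokens. Call a set *sparse* if its points are farther apart than the interaction range. Every finite set has a sparse subset containing a fraction $c$ of its points. Under any tilt, the tokens of a sparse set are independent given the rest.

Put $\chi=\sum_v\psi(v)$. The mixing assumption has two consequences.

- **(M1)** If the factors of two tilts differ only on a set $F$, their marginals at $v$ are within total variation $\sum_{u\in F}\psi(v-u)$. Indeed, changing the factor at $u$ only reweights the conditional laws given $x_u$.
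- **(M2)** Under any tilt, if events $E,E'$ depend on $x_u,x_v$ respectively, then $|\mathrm{Cov}(\mathbf 1_E,\mathbf 1_{E'})|\le\mathbb P(E)\psi(v-u)$.

### A.1 Mean, variance and information

Fix a window $y$ with $|y|$ visible sites, and drop $y$ from subscripts. Write $\theta=e^{-b}$, and let $\bar S(b)$ be the mean of $S$ under $P_b$. At $b=\infty$, read $b\bar S(b)$ as $0$.

**Lemma 1.** For $b\in[-1,\infty]$:

1. $\bar S(b)\asymp\mathrm{Var}_bS\asymp\theta|y|$, and $P_b(|S-\bar S(b)|>t)\le2e^{-t^2/(2\chi m)}$.
2. The law of $x_0$ under $P_b$ is $C$-Lipschitz in $\theta$.
3. For $b\ge0$, $\ J(b)=\int_0^b\bar S(u)\,du-b\bar S(b)=\int_0^bu\,\mathrm{Var}_uS\,du$.

*Proof.* Given all other tokens, a visible site mismatches with probability $\asymp\theta$ and at most $1-c$. This gives the mean. Conditioning outside a sparse set gives the lower bound on the variance. By (M2), $\mathrm{Var}_bS\le\chi\bar S(b)\le\chi m$ for all real $b$. The variance is the second derivative of the log-Laplace transform, so the tail bound follows.

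The derivative of $P_b(x_0=a)$ in $\theta$ is $\mathrm{Cov}_b(\mathbf 1_{\{x_0=a\}},S)/\theta$, which is bounded by (M2). Finally, $\log\mathbb E_\mu e^{-bS}=-\int_0^b\bar S$ and $\bar S'=-\mathrm{Var}_bS$, which give part 3. ∎

By (M1), the limit defining $p_b$ holds uniformly, with error $O(e^{-cw})$. Hence $p_b(a\mid y)$ is jointly continuous in $b\in[0,\infty]$ and $y$, and
$$\mathrm{TV}\big(p_b(\cdot\mid y),p_{b'}(\cdot\mid y')\big)\le C|e^{-b}-e^{-b'}|+\sum_u\psi(u)\mathbf 1_{\{y_u\ne y'_u\}}.\tag{3}$$
Let $\phi_b(y)=1-p_b(y_0\mid y)$ if $y_0\ne*$, and $\phi_b(y)=0$ otherwise. Then $\phi_b\le Ce^{-b}$, and (M1) gives, uniformly in $y$,
$$\frac{\bar S_y(b)}m=\frac1m\sum_{u\in W}\phi_b(y_{u+\cdot})+o(1).\tag{4}$$
Therefore $I_\nu(b)=\int_0^b\mathbb E_\nu\phi_u\,du-b\,\mathbb E_\nu\phi_b$. This is jointly continuous in $b\in[0,\infty]$ and in $\nu$ for the weak topology, and uniformly so by compactness. Lemma 1 also gives, for $b<b'$,
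$$I_\nu(b')-I_\nu(b)\asymp\nu(y_0\ne*)\int_b^{b'}ue^{-u}\,du.\tag{5}$$

### A.2 Conditioning on the distance is equivalent to tilting

We use the following local limit theorem; see [16]. If $B$ is a sum of independent Bernoulli variables with variance $\sigma^2$, and $\varphi$ is the standard normal density, then
$$\big|\mathbb P(B=j)-\sigma^{-1}\varphi((j-\mathbb EB)/\sigma)\big|\le C/\sigma^2\tag{6}$$
with a universal constant. Reducing to independent variables on a sparse set is a classical device [17].

**Lemma 2.** Fix $\rho>0$, and suppose $|y|\ge\rho m$.

1. Let $b\ge-1$ and $\theta m\ge C_0$, for a large constant $C_0$. If $T$ is a sparse set of at least $cm$ visible sites, then $P_b(S=j\mid x_{T^c})\le C/\sqrt{\theta m}$ for all $j$. Also, $P_b(S=j)\ge c/\sqrt{\theta m}$ for integers $j$ with $|j-\bar S(b)|\le\sqrt{\theta m}$.
2. Let $b\in[0,\infty]$, and let $j\ge0$ be an integer with $|j-\bar S(b)|\le m^{2/3}$. Then $\mu(x_0=a\mid S=j)=P_b(x_0=a)+O(m^{-1/4})$.

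*Proof.* Given $x_{T^c}$, the variable $S$ is a constant plus a Bernoulli sum of variance $\asymp\theta m$. By Chebyshev's inequality, its conditional mean lies within $C\sqrt{\theta m}$ of $\bar S(b)$ with probability at least $1/2$. Both bounds of part 1 now follow from (6).

For part 2, note that $d\bar S/d\theta=\mathrm{Var}_bS/\theta\ge cm$. Changing $\theta$ by $O(m^{-1/3})$, we may assume by Lemma 1(2) that $\bar S(b)=j$, with $b\ge-1$. Then $\theta m\asymp j$. Conditioned on $S=j$, the laws $\mu$ and $P_b$ coincide.

Suppose $j\ge\sqrt m$. Choose $T$ not containing $0$, and let $G=P_b(S=j\mid x_{T^c})$. Changing one token outside $T$ changes the constant by at most one and alters boundedly many Bernoulli parameters. By (6), consecutive point probabilities of the sum of the unaltered variables differ by $O(1/j)$. So $G$ changes by $O(1/j)$. The coupling in the mixing assumption then gives
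$$|P_b(S=j\mid x_0=a)-P_b(S=j\mid x_0=a')|\le C\chi/j.$$
Since $P_b(S=j)\ge c/\sqrt j$, Bayes' rule gives an error $O(j^{-1/2})$.

Suppose $j<\sqrt m$, and fix a visible site $u$. Take a patch with $S=j$ and a mismatch at $u$. Correct $u$, and replace one of the at least $\rho m/2$ matching tokens by its successor in a fixed cyclic order. The $\mu$-probability changes by a factor of at most $\kappa^{-2}$, and each resulting patch arises at most $Kj$ times. Hence
$$\mu(x_u\ne y_u\mid S=j)\le Cj/m.$$
Condition further on the tokens at all visible sites and apply (M1). This gives $\mu(x_0=a\mid S=j)=P_\infty(x_0=a)+O(j/m)$. Lemma 1(2) replaces $P_\infty$ by $P_b$ at the same cost. ∎

### A.3 Different windows prefer different images

**Lemma 3.** Let $y,y'$ be configurations on $\mathbb Z^d$ with finitely many visible sites, differing at $k$ sites. Let $\ell,\ell'$ be the densities of their tilts at inverse temperatures $b,b'\ge\underline b\ge0$. Then
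$$\mathbb E_\mu\sqrt{\ell\ell'}\le\exp\big(-c(1-e^{-\underline b})^2k\big).$$

*Proof.* Choose a sparse set $T$ of at least $ck$ differing sites, and condition on $x_{T^c}$. At each $u\in T$, one configuration shows a token $a$ and the other does not. The first tilt raises the conditional probability of $a$ by at least $\kappa^2(1-e^{-\underline b})$, and the second does not raise it. The two conditional laws $\pi_u,\pi'_u$ thus satisfy
$$\sum_a\sqrt{\pi_u(a)\pi'_u(a)}\le\sqrt{1-\mathrm{TV}(\pi_u,\pi_u')^2}\le e^{-c(1-e^{-\underline b})^2}.$$
The conditional mean of $\sqrt{\ell\ell'}$ is the product of these sums times $\sqrt{\mathbb E[\ell\mid x_{T^c}]\,\mathbb E[\ell'\mid x_{T^c}]}$. The last factor has mean at most one. ∎

## B Theoretical proofs for the generated distribution

The argument has three parts. We compute the answer to a query made to a fresh training set. We then show that one shared training set behaves like a fresh one at every query. Finally we identify the limit of the resulting dynamics. Throughout, $H=\log n$.

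### B.1 Candidate patches

Give each pair of a query and a patch an independent $\mathrm{Exp}(1)$ mark $\xi$. The query can be implemented by choosing the patch with the smallest score $\xi e^{\beta S}$. For $\beta=\infty$, order patches by $S$ and then by $\xi$. A *Poisson training set* has $\mathrm{Poisson}(n)$ images.

Fix a small $\rho>0$. A window is *regular* if each of its axis-parallel slices has at least $\rho w^{d-1}$ visible sites. Two windows are *separated* if they differ at $\rho m$ sites or more. Queries at step $0$ choose uniformly, and by convention they count as regular and separated from all others.

For a regular query at $\beta=\beta_s$, $s\ge1$, define
$$b(y)=\max\{b\in[0,\beta]:\ J_y(b)\le H-C_1\log w\},$$
where $C_1$ is a large constant, and write $\ell=\ell_{b(y),y}$.

**Lemma 4.** Each regular query has a score threshold, depending only on its step and window, with the following properties for a Poisson training set. Call a patch a *candidate* if its score is at most the threshold.

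1. A candidate exists with probability at least $1-e^{-w}$.
2. For $s\ge1$, a given patch $x$ is a candidate with probability at most $\min\{1,w^C\ell(x)/n\}$.
3. For one query, or for two separated queries, the expected number of pairs of distinct (query, candidate) pairs lying in the same image is at most $\eta=w^Ce^{-cH/w}$.

Our hypothesis on $n$ makes $\eta$ smaller than every power of $1/w$.

*Proof.* Let $s\ge1$ and $b=b(y)$. Put $j_*=\lceil\bar S(b)\rceil$ if $\theta m\ge C_0$, and $j_*=0$ otherwise. Let $\ell_*$ be the value of $\ell$ on $\{S=j_*\}$. Then
$$P_b(S=j_*)\ge w^{-C},\qquad|\log\ell_*-J(b)|\le C\log w,\tag{7}$$
with $C$ independent of $C_1$. In the first case this follows from Lemma 2(1) and $b\le\log m$. In the second it follows from $P_b(S=0)\ge(1-C\theta)^m\ge c$ and $b\bar S(b)\le C\log m$.

Since $\mu(S=j_*)=P_b(S=j_*)/\ell_*$, a large $C_1$ ensures
$$\tau:=\frac{2w}{n\,\mu(S=j_*)}\le\min\{1,\ w^C\ell_*/n\}.$$
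Declare a patch a candidate if $\xi\le\tau e^{-\beta(S-j_*)}$, with $\infty\cdot0=0$. The number of images whose first patch is a candidate is Poisson, with mean at least $n\mu(S=j_*)\tau/2=w$. This proves part 1.

If $S\ge j_*$ or $b=\beta$, then $\tau e^{-\beta(S-j_*)}\le\tau\ell/\ell_*\le w^C\ell/n$. Otherwise $J(b)=H-C_1\log w$, so (7) gives $\ell\ge\ell_*\ge nw^{-C}$. This proves part 2.

For part 3, place the two windows at their positions in the image. If the positions differ, a whole face of one window lies outside the other. If they coincide, the queries are distinct and separated. In both cases the placed windows differ at $\rho w^{d-1}$ sites or more.

Since $J(b)\le\chi mb^2/2$ and $H=O(m)$, both tilts satisfy $(1-e^{-b})^2\ge cH/m$. The two marks are independent. By part 2, the bound $\min\{1,t\}\le\sqrt t$ and Lemma 3, both patches are candidates with probability at most
$$\frac{w^C}n\,\mathbb E_\mu\sqrt{\ell\ell'}\le\frac{w^C}n\,e^{-cH/w}.$$
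Now sum over the images and the $M^2\le w^C$ pairs of positions.

At step $0$, use the threshold $\xi\le2w/n$. Part 1 holds as before. Pairs involving this query contribute at most $w^C/n$ to part 3. ∎

### B.2 One query to a fresh training set

**Lemma 5.** Uniformly over regular windows at steps $s\ge1$, a query to a Poisson training set returns $a$ with probability $P_{b(y),y}(x_0=a)+o(1)$.

*Proof.* The marked candidates from images with exactly one candidate form a Poisson process. By Lemma 4(3), the remaining candidates have expected number at most $\eta$. Up to total variation $2\eta$, the process of all candidates is therefore Poisson with its own intensity. By stationarity, this is the candidate process of $\mathrm{Poisson}(nM)$ independent patches.

For independent patches, the winner has law $\mu(\cdot\mid S=j)$ given its distance $j$. It is a candidate with probability $1-o(1)$. By Lemmas 4(2) and 1(1), the expected number of candidates with $|S-\bar S(b)|>m^{2/3}$ is at most $w^Ce^{-cm^{1/3}}$. Lemma 2(2) finishes the proof. ∎

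### B.3 A shared training set behaves like fresh ones

The *fresh sampler* $\tilde Y$ answers every query from its own independent Poisson training set, and returns a fixed token if that set is empty.

**Lemma 6.** The samplers $Y$ and $\tilde Y$ can be coupled so that their trajectories agree on $\Lambda$ with probability $1-o(1)$. Moreover, Theorem 1(b) holds.

*Proof.* Only $n_q\le w^C$ queries can affect $\Lambda$. Number them in order of step. Call the initial state and the randomness used by the $Q_s$ *auxiliary*.

*The windows of $\tilde Y$ are regular and pairwise separated with probability $1-o(1)$.* In uniform diffusion, regularity is automatic. The tokens of each state $\tilde Y^s$, $1\le s<N$, are independent given the past, and by (1) take every value with probability at least $(KN)^{-2}$. Reveal the tokens of two windows by step, and lexicographically within a step. In each of the $m$ comparisons, the later token differs from the earlier one with conditional probability at least $c$.

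In masked diffusion the unmasking times are independent across sites, and $0<\alpha_s<1$. The same argument applies to the masks of windows at different sites. For one site at two steps, each mask disappears in between with probability at least $1/N$. The number of visible sites in a slice is binomial. In all cases, for small $\rho$, Chernoff bounds give failure probability at most $w^Ce^{-cw^{d-1}}$.

*Assembling one training set.* Let each image carry marks for all $n_q$ queries. Let $\mathcal D_1,\dots,\mathcal D_{n_q+1}$ be independent Poisson training sets of such images, with intensity $\Pi$, and let $\tilde Y$ answer query $i$ from $\mathcal D_i$. Let $B_i$ be the set of marked images containing a candidate for that query, or the empty set if its window is irregular. Put
$$B_i'=B_i\setminus\bigcup_{k<i}B_k,\qquad B'_{n_q+1}=\Big(\bigcup_kB_k\Big)^c,\qquad\mathcal D'=\bigcup_i(\mathcal D_i\cap B_i').$$

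Condition on the auxiliary randomness. The sets $B'_i$ partition the space, and $B_i'$ is determined by $\mathcal D_1,\dots,\mathcal D_{i-1}$. For $f\ge0$, the variable
$$\exp\Big(-\sum_{x\in\mathcal D_i\cap B_i'}f(x)+\int_{B_i'}(1-e^{-f})\,d\Pi\Big)$$
therefore has conditional mean one given these earlier sets. Multiplying over $i$ shows that $\mathcal D'$ has the Laplace functional of a Poisson training set. In particular it is independent of the auxiliary randomness.

*No collisions.* Fix $i\ne k$. Consider the event that these queries are regular and separated and that $\mathcal D_i$ meets $B_i\cap B_k$. If we overwrite answer $i$ by a fixed token, all windows become independent of $\mathcal D_i$. In that run the event has probability at most $\eta$, by Lemma 4(3). The actual run equals one of the $K$ overwritten runs, so its probability is at most $K\eta$.

With probability $1-o(1)$, then, every $\mathcal D_i\cap B_i$ is nonempty and avoids all other $B_k$. On this event $\mathcal D'\cap B_i=\mathcal D_i\cap B_i$ for all $i$. By induction on $i$, the sampler trained on $\mathcal D'$ makes exactly the choices of $\tilde Y$, and they come from different images.

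*Removing the Poisson size.* Order $\mathcal D'$ at random, and truncate or extend it to $n$ images. Run the sampler on the larger of the two sets. By exchangeability, some query selects one of the surplus images with probability at most $n_q\,\mathbb E\big||\mathcal D'|-n\big|/n\le n_q/\sqrt n$. Otherwise the two runs agree.

*Resemblance.* Overwriting answer $i$ again shows that $\mathcal D_i$ contains an image related to $\tilde Y^N_\Lambda$ with probability at most $Kn\varepsilon$. The set $\mathcal D_{n_q+1}$ and the added images are independent of that output, and contribute at most $n\varepsilon$ each. Summing proves Theorem 1(b). ∎

### B.4 Proof of Theorem 1

**Part (a).** Couple $\tilde Y$ and $Z$ from the same initial state, using at each step independent maximal couplings at all sites. This coupling is stationary. We prove by induction that $\varepsilon_s=\mathbb P(\tilde Y^s_0\ne Z^s_0)\to0$. At step $0$ both answers have the one-site law of $\mu$, up to an error $e^{-n}$.

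Let $s\ge1$. The field $Z^s$ is an equivariant function of independent variables, so it is mixing. By (3), (4), the induction hypothesis and the ergodic theorem,
$$\bar S_{\tilde Y^s}(b)/m\to\mathbb E_{\nu_s}\phi_b\quad\text{in }L^1.$$
These quantities are at most $Ce^{-b}$. Lemma 1(3) therefore gives $J_{\tilde Y^s}(b)/m\to I_{\nu_s}(b)$ in $L^1$ for every $b\in[0,\infty]$.

The function $J$ is increasing, and $I_{\nu_s}$ is continuous and strictly increasing by (5). Since $(H-C_1\log w)/m\to R$, it follows that $b(\tilde Y^s)\to b_s$ in probability in $[0,\infty]$. Lemma 5 and (3) now give
$$\varepsilon_{s+1}\le(1+\chi)\varepsilon_s+o(1).$$
Together with Lemma 6, this proves the first claim.

For the second, take two copies of the pattern at distance about $w^2/2$. Given $\mathcal D$, their occurrences are independent and equally likely. By the first claim and the mixing of $Z^N$, the conditional probability of the pattern has mean tending to its $\nu_N$-probability, and second moment tending to the square of that value.

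**Part (b)** is contained in Lemma 6.

**Part (c).** Choose $\varepsilon>0$ with $I_{\nu_s}(\beta_s)\le R-4\varepsilon$ for all $s$. Constants may now depend on $\varepsilon$. Fix $y$ with $J_y(\beta_s)\le(R-3\varepsilon)m$, and let $\ell=\ell_{\beta_s,y}$. By Lemma 1(1),
$$P_{\beta_s,y}\big(\ell>e^{(R-2\varepsilon)m}\big)\le2e^{-cm}.$$
For $\beta_s=\infty$ this probability is zero.

Truncate $\ell$ at that level and take a second moment. At any fixed position, the average of $\ell(x)\mathbf 1_{\{x_0=a\}}$ over the $n$ images is then within $Ce^{-cm}$ of $P_{\beta_s,y}(x_0=a)$ in $L^1$. The same holds after averaging over positions. The kernel is the normalization of this vector, so its expected total variation from $p_{\beta_s}(\cdot\mid y)$ is $O(e^{-cw})$.

We next show that all $n_q$ relevant windows of $Z$ satisfy the bound on $J$ with high probability. Changing one token changes $J_y(\beta_s)$ by $O(1)$. This follows from (M1) and Lemma 1(3) for finite $\beta_s$, and from $\gamma\ge\kappa$ otherwise.

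The sites of $Z^s$ are independent given $Z^{s-1}$. By (3), conditioning a function of $Z^s$ on $Z^{s-1}$ replaces its vector of single-site oscillations by at most its convolution with $\psi$. This multiplies the $\ell^2$ norm by at most $\chi$. Applying the exponential-moment form of McDiarmid's inequality at each step shows that $J_{Z^s}(\beta_s)$ is sub-Gaussian with variance proxy $Cm$. Its mean is at most $(R-4\varepsilon+o(1))m$, so each window fails with probability at most $e^{-cm}$.

Finally, given $\mathcal D$, couple $Y$ with $Z$ query by query. Since $Z$ is independent of $\mathcal D$, the expected failure probability is $O(n_qe^{-cw})$. ∎

## C Theoretical proofs for the threshold

In C.1, C.2 and C.4, masked diffusion has $\hat\beta=\infty$. Let $\pi_\alpha$ be the law of the data noised to level $\alpha$. Let $\mathcal I(\alpha)$ be $I_{\pi_\alpha}$ evaluated at the inverse temperature of that level. The tilt is then the Bayes posterior, so $\mathcal I(\alpha)$ is the mutual information per site between clean and noisy data. It is nondecreasing and at most $h$.

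### C.1 The sampler is accurate until the cap is reached

The next proof adapts the decomposition into moving and resting tokens from [1, Lemma 2], so that the error is measured per site.

**Lemma 7.** If $\delta>0$ and $\mathcal I(1-\delta)<R$, then $\max_{s\le(1-\delta)N}\bar d(\nu_s,\pi_{\alpha_s})\to0$ as $N\to\infty$.

*Proof.* It suffices to prove this with $b_s=\beta_s$. Uniform continuity of $I$ then shows that the cap is inactive at these steps for large $N$.

We first write
$$Q_s(\cdot\mid a,\hat a)=(1-\lambda)Q^0(\cdot\mid a)+\lambda Q^1(\cdot\mid a,\hat a),\qquad\lambda\le\frac{4K}{\delta N}.$$
For masked diffusion take $\lambda=1/(N-s)$. For uniform diffusion, $|q_{\alpha_{s+1}}(a'\mid\hat a)-q_{\alpha_s}(a\mid\hat a)|\le2\alpha_{s+1}$ and $q_{\alpha_s}\ge\delta/K$. By (1), every entry with $a'\ne a$ is within $2/(\delta N)$ of $1/(K(s+1))$, whatever $\hat a$ is. This gives the decomposition. Call a site *active* if it uses $Q^1$.

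The true reverse chain draws a whole field $X$ from the posterior and applies $Q_s$ at every site with $\hat a=X_v$. Suppose it is stationarily coupled to $Z^s$ with disagreement density $\varepsilon_s$. Draw $X$ afresh, use the same active set in both chains, and order the active sites by independent uniform labels.

At an active site $v$, maximally couple the law of $X_v$ given the earlier active values with $p_{\beta_s}(\cdot\mid Z^s_{v+\cdot})$. The answer for $Z$ has its prescribed law given all earlier answers, so these answers are conditionally independent, as required. By (M1) and martingale convergence, the two tokens differ with probability at most $\chi\varepsilon_s+\chi\lambda$. Hence
$$\varepsilon_{s+1}\le\varepsilon_s+\lambda\chi(\varepsilon_s+\lambda).$$
Since $\varepsilon_0=0$, this gives $\varepsilon_s=O_\delta(1/N)$. ∎

### C.2 Proof of Theorem 2(a) and (b)

For part (a) we show that $\max_{s\le N}\bar d(\nu_s,\pi_{\alpha_s})\to0$ when $R\ge h$. The claim for $R>h$ then follows from $\mathcal I\le h$ and uniform continuity.

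**Masked diffusion.** Every masked token keeps conditional entropy at least $c$, so $\mathcal I(1-\delta)\le h-c\delta<R$. Lemma 7 applies for every $\delta$, and afterwards only a fraction $\delta+O(1/N)$ of the sites change. The coupling uses the same masks in both chains. It therefore also proves the "if" direction of Theorem 4.

**Uniform diffusion.** If $\mu$ is uniform noise, so is every $\nu_s$, by symmetry. Assume it is not. We follow the gap $g_s=\mathcal E(\nu_s)-R$ through the last steps. For a finite-range Gibbs measure, $\mathcal E(\nu)$ is the mean energy per site plus a constant. In particular it is weakly continuous and Lipschitz for $\bar d$.

*One step.* Write $k=N-s\le N/2$ and $\theta_s=e^{-b_s}$. For $a'\ne a$, formula (1) gives
$$Q_s(a'\mid a,\hat a)=\mathbf 1_{\{a'=\hat a\}}/k+O(1/N).$$
Under $P_{b,y}$, all neighbours of the origin match $y$ with probability $1-O(\theta)$. So for $a\ne y_0$,
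$$p_b(a\mid y)=\theta r_a(y)+O(\theta^2),\qquad r_a(y)=\frac{\gamma(a\mid y)}{\gamma(y_0\mid y)}.$$
Given the state, sites thus change independently, each with probability $O(\theta_s/k+1/N)$. A single change to $a$ adds $-\log r_a$ to the energy. Two changes within interaction range have probability $O(\theta_s^2/k+1/N)$. Consequently
$$g_{s+1}-g_s=-\frac{\theta_s}k\big(\Gamma(\nu_s)+O(\theta_s)\big)+O\Big(\frac1N\Big),\qquad\bar d(\nu_s,\nu_{s+1})\le C\Big(\frac{\theta_s}k+\frac1N\Big),\tag{8}$$
where $\Gamma(\nu)=\mathbb E_\nu\sum_ar_a\log r_a$. At the data law,
$$\Gamma(\mu)=\tfrac12\,\mathbb E_\mu\sum_{a,a'}\big(\gamma(a\mid y)-\gamma(a'\mid y)\big)\log\frac{\gamma(a\mid y)}{\gamma(a'\mid y)}>0,$$
because $\gamma$ is not always uniform.

*The size of the cap.* By (5),
$$\mathcal E(\nu)-I_\nu(b)\asymp(1+b)e^{-b}.\tag{9}$$
If $g_s\le0$, then $b_R(\nu_s)=\infty$. Otherwise $g_s\asymp(1+b_R)e^{-b_R}$, so $e^{-b_R}=o(g_s)$ as $g_s\downarrow0$. Also $k/(KN)\le e^{-\beta_s}\le k/N$. Combining these facts with (8), we find constants $r,c_2,C_2>0$ such that
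$$g_s-\frac{g_s^+}{2k}-\frac{C_2}N\ \le\ g_{s+1}\ \le\ g_s-\frac{c_2\theta_s}k+\frac{C_2}N\tag{10}$$
whenever $\bar d(\nu_s,\mu)$, $k/N$ and $h-R$ are all at most $r$.

*Starting the final phase.* If $R\ge h$, let $\delta>0$ be any small number. If $R<h$, let $\delta=(h-R)/C_3$ with a large constant $C_3$, and take $R_0$ close enough to $h$ that $\delta$ is small. By (9),
$$\mathcal I(1-\delta)\le h+C\delta-c\delta\log(1/\delta)<R.$$
Let $s_0=\lfloor(1-\delta)N\rfloor$. For large $N$, Lemma 7 gives $\bar d(\nu_{s_0},\mu)\le2\delta$ and $g_{s_0}=h-R+O(\delta)$. At most $2\delta N$ steps remain.

*The state stays near $\mu$.* Suppose (10) holds at steps $s_0,\dots,s-1$. Its left inequality gives $g_s\ge\min\{g_{s_0},0\}-2C_2\delta$. Summing its right inequality then gives
$$c_2\sum_{s_0\le i<s}\frac{\theta_i}{N-i}\le g_{s_0}^++4C_2\delta\le C\delta.\tag{11}$$
By (8), $\bar d(\nu_s,\mu)\le C\delta<r$. So (10) holds at step $s$, and by induction until the end. When $R\ge h$, the number $\delta$ is arbitrary, which proves part (a).

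*The final cross-entropy.* Let $R<h$. For large $C_3$ we have $g_{s_0}\ge2C_2(N-s_0)/N$. The left inequality in (10) preserves the bound $g_s\ge2C_2(N-s)/N$, so $g_N\ge0$.

Fix $\varepsilon\in(0,\delta)$. By (9), $g_s\ge\varepsilon$ forces $\theta_s\ge c(\varepsilon)>0$. If this held throughout the last $\lfloor\varepsilon N\rfloor$ steps, the sum in (11) would grow like $\log N$. So for large $N$, one of those steps has $g_s<\varepsilon$, and (10) gives $g_N\le(1+C_2)\varepsilon$. Thus $g_N\to0$, proving part (b). ∎

### C.3 Proof of Theorem 2(c)

Let $\rho_s=\nu_s(y_0\ne*)$. By (5),
$$R\ge I_{\nu_s}(b_s)\ge c\rho_s(1-e^{-b_s})^2.$$
By (3), each answer at a step $s\ge1$ has conditional law within $C\sqrt{R/\rho_s}$ of the one-site law of $\mu$. At step $0$ it has exactly that law. Couple each answer maximally with a token of that law, conditionally on the past. These tokens are independent.

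In uniform diffusion the output is the last answer, and $\rho_s=1$. In masked diffusion a site keeps its answer from step $s$ with probability $1/N$, and $\rho_s=s/N$. The disagreement density is then at most $N^{-1}\sum_{s=1}^{N-1}C\sqrt{RN/s}\le C\sqrt R$. ∎

### C.4 The converse in Theorem 4

Since $\mu$ is not a product measure, there is a minimal finite set $F\not\ni0$ such that $x_0$ and $x_F$ are dependent. Choose a token $a$ and a pattern $\zeta$ with
$$\omega=\mu(x_0=a,\,x_F=\zeta)-\mu(x_0=a)\mu(x_F=\zeta)>0.$$
Let $y^\circ$ equal $\zeta$ on $F$ and be masked elsewhere. Expand $e^{-bS}=\prod_{u\in F}(\theta+(1-\theta)\mathbf 1_{\{x_u=\zeta_u\}})$. By minimality, only the full product is correlated with $x_0$. Hence
$$p_b(a\mid y^\circ)-\mu(x_0=a)=\frac{(1-\theta)^{|F|}\omega}{\mathbb E_\mu e^{-bS}}\le(1-\theta)^{|F|}\big(p_\infty(a\mid y^\circ)-\mu(x_0=a)\big).\tag{12}$$

Suppose $R<h$ and the joint law converges as in the theorem. Then $\nu_s\to\pi_\alpha$ whenever $s/N\to\alpha$. Since $I_\mu(\infty)=h>R$, continuity gives $B<\infty$ and $0<t_-<t_+<1$ such that $b_s\le B$ whenever $(s+1)/N\in(t_-,t_+)$ and $N$ is large.

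By (12), there is $\varepsilon>0$ with $p_b(a\mid y^\circ)\le p_\infty(a\mid y^\circ)-2\varepsilon$ for all $b\le B$. Choose a finite set $U\supset F\cup\{0\}$ with $\sum_{u\notin U}\psi(u)<\varepsilon$. Consider the event that:

- the sites of $F$ are unmasked before $t_-$ and show $\zeta$;
- the origin is unmasked in $(t_-,t_+)$;
- the rest of $U$ is unmasked after $t_+$.

This event has positive limiting probability. Given it, $Z^N_0=a$ has probability at most $p_\infty(a\mid y^\circ)-\varepsilon$, by (3). In the supposed limit this conditional probability is $p_\infty(a\mid y^\circ)$, a contradiction. ∎

## D Theoretical proofs for the mosaic regime

We prove Theorem 3. The best patch leads the others by a distance of order $\sqrt{m/H}$, where $H=\log n$. We show that moving the window by $v$ changes the relevant distances by less than this, apart from a common shift.

**The input.** Given $\mathcal D$, the answers at step $0$ are independent draws from the empirical frequencies of patch centres. These frequencies have expected error $O(n^{-1/2})$. At a total variation cost $O(m/\sqrt n)=o(1)$, we may therefore replace $Y^1$ on the two windows by a nondegenerate i.i.d. field $y$ independent of $\mathcal D$.

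As in Lemma 6, with probability $1-o(1)$ the intersection of the windows has at least $\rho m$ visible sites, and each window, extended by masks, differs from every nonzero translate of itself at $\rho m$ sites or more. Fix such a $y$, and a sparse set $T$ of at least $cm$ visible sites in the intersection.

**Counting good matches.** Index patches by pairs $i=(\text{image},\text{position})$, and let $S_i$ be the distance to the window at $0$. By Lemma 1, $J(b)\asymp b^2m$ for $0\le b\le1$. Since $\log w\ll H\ll w$, there is $b\asymp\sqrt{H/m}$ with
$$nMe^{-J(b)}=b\sqrt m.$$
Put $u_i=b(S_i-\bar S(b))$, so that $\ell=e^{J(b)-u}$. For any event $E$ determined outside $T$, Lemma 2(1) gives
$$nM\,\mu(S=j,\,E)\le Cb\,e^{b(j-\bar S(b))}P_b(E).\tag{13}$$
Without $E$, a matching lower bound holds for $|j-\bar S(b)|\le c\sqrt m$. For fixed $t$, the expected number of patches with $u_i\le t$ is therefore $\asymp e^t$.

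Now $\mathbf 1_{\{u\le t\}}\le e^{(t-J(b))/2}\sqrt\ell$. By Lemma 3, the expected number of pairs of such patches in one image is at most
$$nM^2e^{t-J(b)}e^{-cb^2m}\le w^Ce^{t-cH}\to0.$$
The second moment method gives $\min_iu_i\le t$ with probability at least $1-Ce^{-t}-o(1)$.

Fix $\delta\in(0,1/3)$. By (13), the expected number of pairs from different images with both values at most $t+1$ and within $3\delta$ of each other is at most $Ce^{2t}(\delta+b)$. So, outside an event of probability $Ce^{-t}+Ce^{2t}\delta+o(1)$, the minimizer has $u_i\le t$ and leads all other patches by more than $3\delta$.

On this event the kernel selects the minimizer with probability $1-o(1)$. Indeed, the other patches with $u\le t+1$ have bounded expected number and relative weight at most $e^{-3\delta\beta_1/b}$ each. By (13), the rest have expected total relative weight at most $Ce^{t-\beta_1/b}$. Both bounds vanish, since $b\to0$.

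**Moving the window.** Regard each image as the restriction of a full field. Let $S_i'$ be the distance between the window at $v$ and patch $i$ translated by $v$. Then $S'-S$ is a signed sum of indicators over the symmetric difference of the windows, which has $m'\le C|v|w^{d-1}$ sites and avoids $T$.

Put $\Delta=\mathbb E_\mu(S'-S)$. By (M2), under $P_b$ the variable $S'-S$ has variance at most $\chi m'$ and mean within $\chi bm'$ of $\Delta$. Since $b^2m'=O(|v|H/w)\to0$,
$$P_b\big(|S'-S-\Delta|>\delta/b\big)\to0.$$
By (13), with probability $1-o(1)$ every patch with $u_i\le t$ satisfies $|S'_i-S_i-\Delta|\le\delta/b$. Its translate also lies inside its image, because only a fraction $O(|v|/w)$ of the positions fail to do so.

The same statements hold with the two queries exchanged, whose values of $b$ are comparable. Let $i$ be the choice at $0$, and let the choice at $v$ be the translate of $i'$. Outside the exceptional events,
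$$S_{i'}\le S'_{i'}-\Delta+\delta/b\le S'_i-\Delta+\delta/b\le S_i+2\delta/b.$$
Patch $i$ leads by more than $3\delta/b$, so $i'=i$. Letting $w\to\infty$, then $\delta\to0$, then $t\to\infty$ completes the proof. ∎
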